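# Conditional Expectation Meets Information Bottleneck: A Short Proof of Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja et al. (2021a) showed that adding an information bottleneck to invariant risk minimization gives out-of-distribution (OOD) generalization in both linear classification and linear regression. Their proof uses a chain of entropy lemmas, an analysis of supports, a separate failure theorem and two results from other papers. How much of this is needed? We prove their main theorem from one conditional expectation, one covariance and one gradient. The same argument covers a version with the scale of the classifier fixed, which matters because the original classification program usually has no minimizer. We also show that the printed condition for the failure of empirical risk minimization in regression is insufficient, and we give the exact condition.

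## 1 Introduction

A predictor that exploits spurious features can be perfect in training and useless after a distribution shift. Invariant risk minimization (IRM) (Arjovsky et al., 2019) tries to avoid this weakness of empirical risk minimization (ERM) by requiring one classifier to be optimal in every training environment. Ahuja et al. (2021a), called *the source* below, combine IRM and ERM with an information bottleneck (IB) (Tishby et al., 2000). Their main result, Theorem 4, compares the four methods in two settings: fully informative invariant features (FIIF) and partially informative invariant features (PIIF). Only IB-IRM is guaranteed to generalize in both.

**Our contributions.** We give a short, self-contained proof of both parts of that theorem. It has one lemma, whose proof takes three sentences. Like the source, we compare a classifier with a denoised competitor. We observe that the competitor is a conditional expectation, and we detect the drop in entropy through a covariance. The comparison then needs no information about the shape of any support. Table 1 lists the changes. We also identify where the printed statement needs care, with counterexamples.

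| Step | Source | This paper |
|---|---|---|
| The competitor keeps its labels | Full-measure product sets, extremal noise values, coordinatewise signs | One conditional expectation |
| Its entropy is strictly lower | Lemmas 5–8, using endpoints of bounded supports | One covariance |
| Discrete and continuous data | Two proofs | One proof |
| ERM and IRM fail (FIIF) | Lemma 4, Theorem 3 and a modification for densities | The margin and one translation |
| Regression (PIIF) | Two imported results | One gradient |

*Table 1: The two proofs compared.*

## 2 OOD generalization and invariance: background

**Background.** Each environment $e\in\mathcal E_{all}$ generates a label $Y^e$ and an input
$$X^e=S(Z^e_{\mathsf{inv}},Z^e_{\mathsf{spu}})\in\mathbb R^d,$$
where $Z^e_{\mathsf{inv}}\in\mathbb R^m$, $Z^e_{\mathsf{spu}}\in\mathbb R^o$, $m,o\ge1$, and $S$ is an invertible matrix. As in the source's theorem, $X^e$ has a density. Discrete data are covered in Section A.1. The support $\mathcal Z^e_{\mathsf{inv}}$ is the set on which the density $p^e$ of $Z^e_{\mathsf{inv}}$ is positive. The training set $\mathcal E_{tr}\subset\mathcal E_{all}$ is finite, and its inputs have finite second moments.

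Write $R^e(f)=\mathbb E[\ell(f(X^e),Y^e)]$. A predictor is *OOD optimal* if it solves
$$\min_f\ \sup_{e\in\mathcal E_{all}}R^e(f).\tag{1}$$
We follow two conventions of the source. The set $\mathcal E_{all}$ contains every environment allowed by the assumptions in force. A method *fails* if one of its solutions is not OOD optimal.

The assumptions below are the source's, renumbered. Fix $w^*\in\mathbb R^m\setminus\{0\}$. Let $\mathsf I(t)=1$ for $t\ge0$ and $\mathsf I(t)=0$ otherwise.

**Assumption 1. Regression model.** In every environment, $Y^e=w^*\cdot Z^e_{\mathsf{inv}}+\epsilon^e$, where $\epsilon^e\perp Z^e_{\mathsf{inv}}$, $\mathbb E[\epsilon^e]=0$ and $\mathbb E[(\epsilon^e)^2]\le\sigma^2_{\mathsf{sup}}$.

**Assumption 2. Linear general position.** We have $|\mathcal E_{tr}|>2d$, and for each $x\ne0$ the following vectors span $\mathbb R^d$:
$$g^e(x)=\mathbb E[X^eX^{e\mathsf T}]\,x-\mathbb E[X^e\epsilon^e],\qquad e\in\mathcal E_{tr}.$$

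This is general position of degree one, the degree that the source's argument uses to treat every nonzero representation.

**Assumption 3. Classification model.** In every environment, $Y^e=L^e\oplus N^e$. Here $L^e=\mathsf I(w^*\cdot Z^e_{\mathsf{inv}})$, and $N^e\sim\mathsf{Bernoulli}(q)$ is independent of $X^e$, with $q<\frac12$.

**Assumption 4. Boundedness and strict separability.** The set $\bigcup_{e\in\mathcal E_{tr}}\mathcal Z^e_{\mathsf{inv}}$ is bounded, and $|w^*\cdot z|\ge c$ on it for some $c>0$.

**Assumption 5. Support overlap.** For every $e\in\mathcal E_{all}$, $\mathcal Z^e_{\mathsf{inv}}\subseteq\bigcup_{e'\in\mathcal E_{tr}}\mathcal Z^{e'}_{\mathsf{inv}}$.

**Assumption 6. Spurious features in training.** For $e\in\mathcal E_{tr}$, $Z^e_{\mathsf{spu}}=AZ^e_{\mathsf{inv}}+W^e$ with a fixed $A\in\mathbb R^{o\times m}$. The noise $W^e$ is independent of $Z^e_{\mathsf{inv}}$, is bounded, and has a density and mean zero.

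**Invariant predictor.** A representation $\Phi\in\mathbb R^{r\times d}$ and a classifier $w\in\mathbb R^r$ give the predictor $v=\Phi^{\mathsf T}w$. It outputs $v\cdot X$ in regression, under square loss, and $\mathsf I(v\cdot X)$ in classification, under $0$-$1$ loss. The pair is *invariant* if $w$ minimizes $\tilde w\mapsto R^e(\Phi^{\mathsf T}\tilde w)$ for every $e\in\mathcal E_{tr}$. We identify solutions that give the same $v$.

The *latent coordinates* of $v$ are $(a,b)=S^{\mathsf T}v$, so that
$$v\cdot X^e=a\cdot Z^e_{\mathsf{inv}}+b\cdot Z^e_{\mathsf{spu}}.$$
Let $v^*$ be the predictor with latent coordinates $(w^*,0)$.

**The four methods.** Let $\bar R=\sum_{e\in\mathcal E_{tr}}\pi^eR^e$, where the weights $\pi^e$ are positive and sum to one. The source uses equal weights. Let
$$h^e(v)=h(v\cdot X^e+\kappa^e),$$
where $h$ is differential entropy. The smoothing noise $\kappa^e$ (Kirsch et al., 2020) is independent of the data and has finite variance and finite differential entropy. The source's bounded noise is a special case.

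ERM minimizes $\bar R$, and IB-ERM solves
$$\min_v\sum_{e\in\mathcal E_{tr}}h^e(v)\quad\text{s.t.}\quad\bar R(v)\le r^{\mathsf{th}}.\tag{2}$$
IRM and IB-IRM solve the same two problems over invariant pairs.

## 3 Conditional expectation meets information bottleneck

**Why conditional expectation?** Under Assumption 6, averaging a linear score given $Z^e_{\mathsf{inv}}$ produces another linear score, with the same coefficients in all training environments. If the original score is Bayes optimal, then $Z^e_{\mathsf{inv}}$ determines its sign. The average therefore has the same sign.

**Why does the entropy drop?** The original score is its average plus independent noise. Its extra entropy is the information it carries about that noise. This information is positive because the two are correlated.

Averaging also preserves the mean absolute value of a Bayes optimal score. So the proof allows us to fix the scale of the classifier by the optional constraint
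$$\sum_{e\in\mathcal E_{tr}}\mathbb E|v\cdot X^e|=1.\tag{3}$$

For regression, put $\sigma_\epsilon^2=\sum_e\pi^e\mathbb E[(\epsilon^e)^2]$ and $\sigma_Y^2=\sum_e\pi^e\mathbb E[(Y^e)^2]$, as in the source's proof. Centering $Y^e$ would only shorten the range of thresholds below.

**Theorem 1. Guarantees with and without the bottleneck** (Theorem 4 of the source).

- **FIIF.** Let Assumptions 3–6 hold and let $r^{\mathsf{th}}=q$. Every solution of IB-IRM or IB-ERM is OOD optimal, with or without constraint (3). ERM and IRM both fail.

- **PIIF.** Let Assumptions 1 and 2 hold. Then $v^*$ is OOD optimal and is the unique solution of IRM. It is the unique solution of IB-IRM for $\sigma_\epsilon^2\le r^{\mathsf{th}}\le\sigma_Y^2$, provided $\Phi=0$ is excluded at the right endpoint. ERM, and IB-ERM with $r^{\mathsf{th}}=\min\bar R$, fail if and only if
$$\sum_{e\in\mathcal E_{tr}}\pi^e\,\mathbb E[\epsilon^eZ^e_{\mathsf{spu}}]\ne0.\tag{4}$$
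If $\mathbb E[\epsilon^eZ^e_{\mathsf{spu}}]\neq0$ for some $e\in\mathcal E_{tr}$, then (4) holds for almost every $\pi$.

**Significance of Theorem 1 and remarks.** The proof is in Section A.1. The FIIF part contains the source's statement unchanged. The PIIF part differs from the printed wording in three places.

1. The source claims that ERM fails as soon as one term in (4) is nonzero. For fixed weights this is false, because the terms can cancel (Section A.3).
2. At $r^{\mathsf{th}}=\sigma_Y^2$, the claim for IB-IRM is false if $\Phi=0$ is allowed (Section A.3). The source's appendix excludes $\Phi=0$, and its proof uses a strict inequality.
3. The source names the threshold for IB-ERM only in its proof, where it is the risk of ERM. We put that choice in the statement.

The next result is not needed for Theorem 1. It explains why (3) is useful and treats other thresholds for IB-ERM.

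**Theorem 2. Impact of the scale and the threshold.** Keep the respective assumptions of Theorem 1.

- **FIIF.** With (3), IB-IRM and IB-ERM have solutions. Without (3), they have none unless $L^e=1$ almost surely in every training environment.

- **PIIF.** IB-ERM fails whenever $\min\bar R\le r^{\mathsf{th}}<\sigma_\epsilon^2$, and also at $r^{\mathsf{th}}=\sigma_Y^2$. If the $\kappa^e$ are Gaussian, it fails for every $r^{\mathsf{th}}>\sigma_\epsilon^2$.

## 4 Extensions, limitations, and future work

**Extension to unbounded features and to variance.** Our proof that the IB methods succeed in classification uses neither boundedness nor the margin. Finite second moments suffice. It also applies with variance in place of entropy, since adding independent nonconstant noise increases variance.

**On the noise and the threshold.** All results concern population risks and linear predictors. For non-Gaussian $\kappa^e$, we make no claim about IB-ERM in regression at thresholds strictly between $\sigma_\epsilon^2$ and $\sigma_Y^2$. The source's proof does not treat these thresholds either.

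## 5 Conclusion

In classification, the bottleneck removes spurious features because conditioning on the invariant features keeps the sign of an optimal score and lowers its entropy. In regression, the gradient of the risk explains both the success of invariance and the bias of ERM.

## A Appendix

**Organization.** Section A.1 contains the entire proof of Theorem 1. Section A.2 proves Theorem 2, Section A.3 gives the counterexamples, and Section A.4 discusses related work.

### A.1 Proof of Theorem 1: guarantees with and without the bottleneck

We use three textbook facts (Cover and Thomas, 2006, Chapter 8). Finite variance implies $h<\infty$. Mutual information satisfies $I(P;Q)=h(P)-h(P\mid Q)$. It is nonnegative and vanishes only for independent variables.

**Lemma 1.** Let $T$ and $B$ be independent real random variables with finite variances. If $h(T)$ is finite and $B$ is not almost surely constant, then $h(T)<h(T+B)<\infty$.

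**Proof of Lemma 1.** Finite variance gives $h(T+B)<\infty$. By independence $h(T+B\mid B)=h(T)$, so $h(T+B)-h(T)=I(T+B;B)$. This is positive because $\mathsf{Cov}(T+B,B)=\mathsf{Var}(B)>0$ rules out independence. ∎

Taking $T=\kappa^e$ shows that every $h^e(v)$ is finite, and that
$$h^e(v)>h^e(0)\quad\text{for }v\ne0.\tag{5}$$

**Proof of Theorem 1 (FIIF).** Since $N^e\perp X^e$, every classifier $f$ satisfies
$$R^e(f)=q+(1-2q)\,\mathbb P\big(f(X^e)\ne L^e\big).$$
So the value of (1) is $q$, attained by $v^*$. Moreover, $\bar R(v)\le q$ exactly when $v$ belongs to
$$\mathcal C=\{v:\ \mathsf I(v\cdot X^e)=L^e\text{ a.s. for all }e\in\mathcal E_{tr}\}.$$
Any pair giving a predictor in $\mathcal C$ is invariant, because no risk is below $q$. Thus $\mathcal C$ is both the feasible set of the two IB methods and the solution set of ERM and IRM.

*An entropy minimizer has $b=0$.* Let $v\in\mathcal C$ have latent coordinates $(a,b)$ with $b\neq0$, and let $v^+$ have latent coordinates $(a+A^{\mathsf T}b,0)$. In each training environment, the scores $V=v\cdot X^e$ and $U=v^+\cdot X^e$ satisfy
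$$V=U+b\cdot W^e,\qquad U=\mathbb E[V\mid Z^e_{\mathsf{inv}}].$$
Almost surely, $V\ge0$ on $\{L^e=1\}$ and $V<0$ on $\{L^e=0\}$. These events are determined by $Z^e_{\mathsf{inv}}$, and conditional expectation preserves weak and strict inequalities. So $U$ obeys the same inequalities, and $v^+\in\mathcal C$. Constraint (3) is also preserved, since
$$\mathbb E|U|=\mathbb E[(2L^e-1)U]=\mathbb E[(2L^e-1)V]=\mathbb E|V|.$$
As $W^e$ has a density, $b\cdot W^e$ is not constant. Lemma 1 with $T=U+\kappa^e$ and $B=b\cdot W^e$ gives $h^e(v^+)<h^e(v)$. Hence $v$ is not a minimizer.

*If $v\in\mathcal C$ and $b=0$, then $v$ is OOD optimal.* The set $D=\{z:\mathsf I(a\cdot z)\ne\mathsf I(w^*\cdot z)\}$ has probability zero in training. So $\sum_{e'\in\mathcal E_{tr}}p^{e'}$ vanishes almost everywhere on $D$. By Assumption 5, so does every $p^e$. Hence $R^e(v)=q$ for all $e\in\mathcal E_{all}$.

*ERM and IRM fail.* The spurious features are bounded in training, so we can choose $b\ne0$ with $|b\cdot Z^e_{\mathsf{spu}}|<c$ almost surely for all $e\in\mathcal E_{tr}$. By Assumption 4, the predictor with latent coordinates $(w^*,b)$ lies in $\mathcal C$.

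Take a training environment and add $tb$ to its spurious features. The result is in $\mathcal E_{all}$, and the score moves by $t\|b\|^2$. As $t\to+\infty$ and $t\to-\infty$, the risk tends to $\mathbb P(Y^e=0)$ and $\mathbb P(Y^e=1)$ respectively. One of these is at least $\frac12>q$. ∎

**Proof of Theorem 1 (PIIF).** The risk of $v^*$ is at most $\sigma^2_{\mathsf{sup}}$ everywhere. Consider an environment in which $X^e$ is standard Gaussian and $\epsilon^e$ is independent of $X^e$ with variance $\sigma^2_{\mathsf{sup}}$. There,
$$R^e(f)=\sigma^2_{\mathsf{sup}}+\mathbb E\big[(f(X^e)-v^*\cdot X^e)^2\big].$$
So $v^*$ is OOD optimal and no other linear predictor is.

In training, $R^e(v^*+x)=\mathbb E[(\epsilon^e-x\cdot X^e)^2]$. This is a strictly convex quadratic because $X^e$ has a density, and
$$\nabla R^e(v^*+x)=2g^e(x).\tag{6}$$

*IRM and IB-IRM return $v^*$.* By (6), a pair with $\Phi^{\mathsf T}w=v^*+x$ is invariant exactly when $\Phi g^e(x)=0$ for all $e\in\mathcal E_{tr}$. If $x\neq0$, Assumption 2 forces $\Phi=0$. Conversely, a unit vector $w$ and $\Phi=wv^{*\mathsf T}$ form an invariant pair giving $v^*$, because $\mathbb E[(v^*\cdot X^e)\epsilon^e]=0$.

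The invariant predictors are therefore $v^*$ and $0$, the latter only through $\Phi=0$. Their risks satisfy
$$\bar R(v^*)=\sigma_\epsilon^2<\sigma_\epsilon^2+\sum_e\pi^e\,\mathbb E[(v^*\cdot X^e)^2]=\sigma_Y^2=\bar R(0).$$
So IRM selects $v^*$. For the stated thresholds, $v^*$ is the only feasible predictor of IB-IRM.

*ERM and IB-ERM.* Both return the unique minimizer of $\bar R$. By (6),
$$\nabla\bar R(v^*)=-2S\Big(0,\ \sum_e\pi^e\,\mathbb E[\epsilon^eZ^e_{\mathsf{spu}}]\Big).$$
So the minimizer differs from $v^*$ exactly when (4) holds. If some $\mathbb E[\epsilon^eZ^e_{\mathsf{spu}}]$ is nonzero, the left side of (4) is a linear function of $\pi$ that is nonzero at a vertex of the simplex. Its zero set in the simplex then has measure zero. ∎

**Remark on discrete random variables.** Suppose the features are discrete, with finite training supports. Use Shannon entropy, take $\kappa^e=0$, and read $p^e$ as a mass function. Lemma 1 and the FIIF proof apply as written, provided that each $b\ne0$ makes $b\cdot W^e$ nonconstant in some training environment. Environments where it is constant give $h^e(v^+)=h^e(v)$.

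The source's discrete variant assumes that each coordinate of $W^e$ is nonconstant. This implies our condition when the coordinates are independent. The condition itself cannot be dropped: if $b\cdot W^e=0$ throughout training, then $(a,0)$ and $(a-A^{\mathsf T}b,b)$ have identical training scores.

For PIIF, replace the Gaussian input by a uniform point of $\{-1,1\}^d$. The needed strict inequalities follow from Assumption 2, since a vector $u$ with $u\cdot X^e=0$ throughout training is orthogonal to every $g^e(x)$ and so is zero.

### A.2 Proof of Theorem 2: impact of the scale and the threshold

**Lemma 2.** For $e\in\mathcal E_{tr}$, the function $h^e$ is continuous on $\mathbb R^d$.

**Proof of Lemma 2.** Relative entropy between probability measures on a Euclidean space is jointly lower semicontinuous under weak convergence (Posner, 1975). With $G_v=v\cdot X^e+\kappa^e$,
$$h^e(v)=h(\kappa^e)+I(X^e;G_v)=\tfrac12\log(2\pi)+\tfrac12\mathbb E[G_v^2]-\mathsf{KL}\big(G_v\,\|\,\mathcal N(0,1)\big).$$
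The first expression is lower semicontinuous in $v$, and the second is upper semicontinuous. ∎

**Proof of Theorem 2.** *FIIF.* The left side of (3) is a norm, so (3) defines a compact set that avoids $0$. This set meets $\mathcal C$ at a positive multiple of $v^*$. If $v_n\in\mathcal C$ and $v_n\to v\ne0$, then $v\cdot X^e\neq0$ almost surely. Hence $\mathsf I(v_n\cdot X^e)\to\mathsf I(v\cdot X^e)$ almost surely, and $v\in\mathcal C$. The feasible set is thus nonempty and compact, and Lemma 2 gives a minimizer.

Without (3), any nonzero $v\in\mathcal C$ is beaten by $tv\in\mathcal C$ for small $t>0$, by (5) and Lemma 2. So only $0$ can be a solution. It is feasible only if $L^e=1$ almost surely throughout training.

*PIIF.* In each case the feasible set is a nonempty compact ellipsoid, so a solution exists. We must find one other than $v^*$. If $r^{\mathsf{th}}<\sigma_\epsilon^2$, then $v^*$ is infeasible. If $r^{\mathsf{th}}=\sigma_Y^2$, then $0$ is feasible (take $w=0$) and is the solution by (5).

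Now let the $\kappa^e$ be Gaussian and let $r^{\mathsf{th}}>\sigma_\epsilon^2$. Then $tv^*$ is feasible for some $t\in(0,1)$. The variable $\kappa^e/t$ is distributed as $\kappa^e$ plus an independent Gaussian. With $U=v^*\cdot X^e$, the data processing inequality gives
$$h^e(tv^*)-h(\kappa^e)=I(U;U+\kappa^e/t)\le I(U;U+\kappa^e)=h^e(v^*)-h(\kappa^e).$$
So if $v^*$ is a solution, then $tv^*$ is one too. ∎

### A.3 Illustrating why the qualifications are needed

**Remark on cancellation across environments.** Take $S=I_d$ and $\sigma_{\mathsf{sup}}=1$. Let $M_0=0$, and let $M_1,\dots,M_n$, with $n>2d$, be symmetric matrices of operator norm at most one that span all symmetric matrices. Fix $\rho=(0,\rho_{\mathsf{spu}})$ with $0<\|\rho\|<1$. For each $j$ and each sign, form a training environment in which $(X,\epsilon)$ is centered Gaussian with
$$\mathbb E[XX^{\mathsf T}]=2I_d+M_j,\qquad\mathbb E[X\epsilon]=\pm\rho,\qquad\mathbb E[\epsilon^2]=1.$$
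The joint covariance is positive definite, and Assumption 1 holds.

Let $x\neq0$ and let $u$ be orthogonal to every $g^e(x)$. Taking differences gives $u^{\mathsf T}Mx=0$ for every symmetric $M$. The choice $M=ux^{\mathsf T}+xu^{\mathsf T}$ gives $\|u\|^2\|x\|^2+(u\cdot x)^2=0$, so $u=0$. Thus Assumption 2 holds.

Every training environment has $\mathbb E[\epsilon^eZ^e_{\mathsf{spu}}]\ne0$, so the source's hypotheses are met. Yet with equal weights the sum in (4) vanishes, and ERM returns $v^*$.

**Remark on the right endpoint.** If $\Phi=0$ is allowed and $r^{\mathsf{th}}=\sigma_Y^2$, both $0$ and $v^*$ are feasible for IB-IRM. By (5) it selects $0$, which is not OOD optimal.

**Remark on norm constraints.** To control the scale in classification, the source's appendix bounds $\|w\|$ and $\|\Phi\|$ above and below. This cannot replace (3).

If $r\ge2$, every sufficiently small $v$ is still available. Take $w$ along the first coordinate, and use the second row of $\Phi$ to meet the norm bound. As in Theorem 2, only $0$ can be a solution, so the guarantee holds but is usually vacuous.

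If $r=1$, the bounds become $\alpha\le\|v\|\le\beta$ with $\alpha>0$. The competitor $v^+$ may violate them, and the guarantee is false. Take $S=I_d$, $o=1$ and one training environment satisfying Assumptions 3 and 4, with
$$Z_{\mathsf{spu}}=\delta\,(w^*\cdot Z_{\mathsf{inv}}+W_0),\qquad W_0\sim\mathsf{Uniform}[-c/2,c/2]\text{ independent}.$$
The predictor $(0,\alpha)$ lies in $\mathcal C$, and by Lemma 2 its entropy tends to $h(\kappa)$ as $\delta\downarrow0$. The entropies of the predictors $(a,0)$ with $\alpha\le\|a\|\le\beta$ do not depend on $\delta$. Their minimum exceeds $h(\kappa)$, by (5), Lemma 2 and compactness. Solutions exist as in Theorem 2, and for small $\delta$ all of them have $b\ne0$. The translation argument in Section A.1 shows that none is OOD optimal.

### A.4 Related works

#### A.4.1 The source and the ideas we reuse

The theorem is due to Ahuja et al. (2021a). So are the competitor $v^+$, the small spurious perturbation of $w^*$, and the transfer of null sets through support overlap. The identity $h(T+B)-h(T)=I(T+B;B)$ is standard and also appears in their lemmas. They deduce strictness from the endpoints of bounded supports, where we use a covariance. Improving a rule by conditioning is the classical Rao–Blackwell idea (Blackwell, 1947).

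For regression, the source cites Theorem 9 of Arjovsky et al. (2019) and Proposition 17 of Ahuja et al. (2021b). We invoke neither, but the ideas are theirs. Our invariance step is the degree-one case of the first argument. The bias of ERM outside an exceptional set of environment weights goes back to the second.

#### A.4.2 Other works on invariance and information bottlenecks

Rosenfeld et al. (2020) and Kamath et al. (2021) study failures of IRM. Deng and Jia (2022) weaken the support overlap assumption and show that IB-IRM can fail under couplings other than Assumption 6. Nguyen et al. (2022) prove a related recovery result for conditional entropy. They fix the scale through conditional variances and use a form of the entropy power inequality, which our proof does not need. We are not aware of an earlier simplification of the source's proof.
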